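\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cvw}{\Rightarrow}
\newcommand{\cvp}{\overset{p}{\to}}

\begin{document}

\title{A power series proof of bootstrap validity for the generalized Bierens maximum statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Lee, Seo, and Song (2025) test parameters identified by conditional moment restrictions with a penalized maximum statistic and a multiplier bootstrap. We give a short proof of their limit theorems for the statistic and its bootstrap, in which the tail of the exponential series replaces empirical process theory. It requires compact index sets, stationary ergodic data, bounded predictable instruments, and martingale difference errors with finite nonzero variance. We also obtain, without their density assumption, uniform consistency of the critical values and, for an integrable gradient and a compact set of alternatives, consistency of the calibrated penalty. The calibrated test has exact asymptotic size if the optimal penalty is unique. Their size assertion omits this proviso, and we show by example that it is then false. Calibrating on a growing but negligible initial part of the sample restores it.

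\medskip
\noindent\textbf{Keywords}: conditional moment restrictions, multiplier bootstrap, penalization, random power series, max-min.
\end{abstract}

\section{Introduction}

A parameter $\theta_0\in\mathbb{R}^d$ in an economic model is often identified by
\begin{equation}\label{eq:model}
\E[g(X_i,\theta)\mid W_i]=0\ \text{ a.s.}\quad\Longleftrightarrow\quad\theta=\theta_0,
\end{equation}
for a known scalar function $g$ and instruments $W_i\in\mathbb{R}^p$. \citet[CLSS hereafter]{CLSS} test a value of $\theta_0$ by correlating the residuals with $\exp(W_i'\gamma)$, studentizing, subtracting a penalty $\lambda\|\gamma\|_1$, and maximizing over $\gamma$. A multiplier bootstrap supplies the critical values, and $\lambda$ is chosen to maximize estimated worst-case local power. Their main result is the validity of this procedure. It comes in three parts: the null limit of the statistic as a process in $\lambda$ (their Theorem~1), the matching bootstrap limit (their Theorem~2), and the consequences for critical values and the selected penalty (their Theorem~4).

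We prove this result from two observations. First, the numerator and the squared denominator of the statistic are power series in $\gamma$, and so are their bootstrap versions. The expected size of the coefficients grows at most geometrically, and they are divided by factorials. Each process is therefore close to a polynomial of fixed degree, uniformly in the sample size, and it is enough that the coefficients converge. One lemma to this effect gives the functional central limit theorem, its bootstrap version, and all the uniform laws of large numbers. Second, exponential weights are positive, so the whole limit process is positively correlated with one normal variable. Varying that variable alone shows that the limit statistic has no atoms and has unique quantiles.

The argument uses the ergodic theorem, the central limit theorem for real stationary martingale differences, and textbook facts listed in Section~\ref{sec:proofs}. It needs only second moments and no density assumption, and its bootstrap conclusions hold almost surely.

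One clause of CLSS's Theorem~4 has to be corrected. It asserts exact asymptotic size at the selected penalty even if several penalties are optimal. We prove the clause for a unique optimum, and Proposition~\ref{prop:false} shows that without uniqueness it is false under their assumptions. Every other assertion of their Theorems~1, 2 and~4 is proved in full. We do not revisit their results on power or on pre-estimated parameters.

\paragraph{Closely related literature}
Weak convergence of weighted residual processes of this kind goes back to \citet{Bierens} and, for martingale differences, \citet{BP}. These proofs combine finite-dimensional convergence with a separate proof of tightness. CLSS do the same. They take stochastic equicontinuity from \citet{Hansen}, which rests on chaining and higher-order moment inequalities for martingales. For the bootstrap they appeal to equicontinuity again and to a central limit theorem for martingale arrays. For the critical values they use Hadamard differentiability of the quantile map and an assumed density. Our proofs of Theorems~\ref{thm:null}--\ref{thm:cal} use none of these tools. \citet{LinSong} adapt the CLSS procedure to quantile restrictions; their size result (Corollary~3.2) assumes that the selected penalty has a nonrandom limit, which agrees with our correction.

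Our devices are classical, and the contribution lies in showing that they suffice here. Lemma~\ref{lem:series} is an instance of the truncation argument in \citet[Theorem~3.2]{Bill99}. That moment bounds upgrade finite-dimensional to functional convergence is familiar for random analytic functions \citep[see][]{Shirai}. Kernel methods exploit smooth weights in a related way, by embedding the moments in a Hilbert space \citep{MJK,LLS}; working with Taylor coefficients avoids both the embedding and Hilbert space limit theory. Lemma~\ref{lem:law} is an easy case of the regularity theory for Gaussian suprema \citep{Tsirelson}, and conditioning along a line is the basic idea of the stratification method \citep{DLS}. Both lemmas are proved from scratch. Proposition~\ref{prop:repair} uses the idea of mixing limit theorems \citep{AE}.

Section~\ref{sec:test} sets up the test. Section~\ref{sec:boot} states the limit theorems, Section~\ref{sec:cal} treats the choice of $\lambda$, and Section~\ref{sec:concl} concludes. Section~\ref{sec:proofs} contains the proofs, except for the counterexample, which is in Appendix~\ref{sec:example}.

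\section{Test Statistic}\label{sec:test}

Write $U_i:=g(X_i,\theta_0)$, and let $\Pn$ denote the average over $i=1,\dots,n$.

\begin{assumption}\label{as:main}
\begin{enumerate}[(i)]
\item $\{X_i,W_i\}$ is strictly stationary and ergodic. For a filtration $\{\mathcal{F}_i\}$, $X_i$ is $\mathcal{F}_i$-measurable, $W_i$ is $\mathcal{F}_{i-1}$-measurable, and $\E[U_i\mid\mathcal{F}_{i-1}]=0$.
\item $0<\E[U_i^2]<\infty$, and $W_i\in[-b,b]^p$ for a constant $b>0$.
\item $\Gamma\subset[-a,a]^p$ and $\Lambda\subset[0,\infty)$ are compact and nonempty.
\end{enumerate}
\end{assumption}

The conditions of CLSS imply these. Their Assumption~1 also requires \eqref{eq:model} on a compact convex set $\Theta$ and, uniformly over $\Theta$, a positive lower bound on $\E[g(X_i,\theta)^2]$ and a bounded moment of order greater than $\max\{2,d\}$.

Let $C(\Gamma)$ and $C(\Lambda)$ be the spaces of continuous functions with the supremum norm. For $f\in C(\Gamma)$, put $\Phi_\lambda(f):=\max_{\gamma\in\Gamma}[\,|f(\gamma)|-\lambda\|\gamma\|_1]$. Then
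\begin{equation}\label{eq:lip}
|\Phi_{\lambda_1}(f_1)-\Phi_{\lambda_2}(f_2)|\le\|f_1-f_2\|_\infty+pa\,|\lambda_1-\lambda_2|.
\end{equation}
The statistic for the hypothesized value $\theta$ is defined by
\begin{gather*}
M_n(\theta,\gamma):=\Pn[g(X,\theta)\exp(W'\gamma)],\qquad
s_n^2(\theta,\gamma):=\Pn[g(X,\theta)^2\exp(2W'\gamma)],\\
T_n(\theta,\lambda):=\Phi_\lambda\big(\sqrt n\,M_n(\theta,\cdot)/s_n(\theta,\cdot)\big),
\end{gather*}
with $0/0:=0$. The argument $\theta$ is dropped when it equals $\theta_0$.

\subsection{Bootstrap Critical Values}

Let $\eta_1,\eta_2,\dots$ be i.i.d.\ $N(0,1)$ and independent of the data. Replacing $g(X_i,\theta)$ by $\eta_i\,g(X_i,\theta)$ above defines $M_{n,*}$, $s_{n,*}$ and $T_{n,*}$. We write $\Pr^*$ and $\E^*$ for probability and expectation given the data. For a fixed level $\alpha\in(0,1)$, the critical value is
\[
c^*_\alpha(\lambda):=\inf\big\{x:{\Pr}^*\{T_{n,*}(\lambda)\le x\}\ge1-\alpha\big\}.
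\]
As in the theorems of CLSS, it is computed from the exact conditional law.

\section{Bootstrap Validity}\label{sec:boot}

Let $\mathcal{M}(\theta,\cdot)$ be a centered Gaussian process with continuous paths and covariance
\[
K(\theta,\gamma_1,\gamma_2):=\E\big[g(X_i,\theta)^2\exp(W_i'(\gamma_1+\gamma_2))\big];
\]
the proofs construct it. Set $s^2(\theta,\gamma):=K(\theta,\gamma,\gamma)$ and $T(\theta,\lambda):=\Phi_\lambda(\mathcal{M}(\theta,\cdot)/s(\theta,\cdot))$. Weak convergence is denoted by $\cvw$.

\begin{thm}\label{thm:null}
Under Assumption~\ref{as:main}, $\sqrt n\,M_n\cvw\mathcal{M}$ in $C(\Gamma)$, $\|s_n-s\|_\infty\to0$ almost surely, and $T_n\cvw T$ in $C(\Lambda)$.
\end{thm}

\begin{thm}\label{thm:boot}
Under Assumption~\ref{as:main}, fix any $\bar\theta$ with $0<\E[g(X_i,\bar\theta)^2]<\infty$. For almost every data sequence, under $\Pr^*$,
\begin{gather*}
\sqrt n\,M_{n,*}(\bar\theta,\cdot)\cvw\mathcal{M}(\bar\theta,\cdot)\ \text{ in }C(\Gamma),\qquad
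\|s_{n,*}(\bar\theta,\cdot)-s(\bar\theta,\cdot)\|_\infty\to0\ \text{ a.s.},\\
T_{n,*}(\bar\theta,\cdot)\cvw T(\bar\theta,\cdot)\ \text{ in }C(\Lambda).
\end{gather*}
\end{thm}

These statements imply Theorems~1 and~2 of CLSS. The continuous functions embed isometrically in the bounded functions, and almost sure convergence implies convergence in probability.

\section{Calibration of $\lambda$}\label{sec:cal}

\subsection{Consistency of the Calibration}

Local alternatives $\theta_0+B/\sqrt n$ are indexed by $B\in\mathcal{B}\subset\mathbb{R}^d$. They enter through the row vector $G_i:=\partial g(X_i,\theta_0)/\partial\theta'$.

\begin{assumption}\label{as:cal}
$G_i$ exists, $\E\|G_i\|<\infty$, and $\mathcal{B}$ is compact and nonempty.
\end{assumption}

This is implicit in CLSS: their limit power is defined through expectations involving $G_i$, and their proof invokes compactness. The limit power is
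\[
\mathcal{R}(\lambda,B):=\Pr\{\Phi_\lambda(\mathcal{M}/s+\kappa_B)>c_\alpha(\lambda)\},\qquad
\kappa_B(\gamma):=\frac{\E[G_iB\exp(W_i'\gamma)]}{s(\gamma)},
\]
where $c_\alpha(\lambda)$ is the $(1-\alpha)$-quantile of $T(\lambda)$. To estimate it, define $M_{n,*,B}$, $s_{n,*,B}$ and $T_{n,*,B}$ by putting $\eta_iU_i+G_iB/\sqrt n$ in place of $U_i$ in $M_n$, $s_n$ and $T_n$, and let
\[
\mathcal{R}_n(\lambda,B):={\Pr}^*\{T_{n,*,B}(\lambda)>c_\alpha^*(\lambda)\}.
\]
Write $r(\lambda):=\inf_{B\in\mathcal{B}}\mathcal{R}(\lambda,B)$ and $r_n(\lambda):=\inf_{B\in\mathcal{B}}\mathcal{R}_n(\lambda,B)$. The optimal set $\Lambda_0$ consists of the maximizers of $r$ on $\Lambda$. The calibrated penalty $\widehat\lambda_n$ is any measurable maximizer of $r_n$ on $\Lambda$.

Assumption~2 of CLSS gives $T(\lambda)$ a positive, jointly continuous density near $c_\alpha(\lambda)$. The next theorem does not need it.

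\begin{thm}\label{thm:cal}
Let Assumption~\ref{as:main} hold, and for statements about $\widehat\lambda_n$ also Assumption~\ref{as:cal}.
\begin{enumerate}[(i)]
\item $\sup_{\lambda\in\Lambda}|c^*_\alpha(\lambda)-c_\alpha(\lambda)|\to0$ almost surely.
\item $\operatorname{dist}(\widehat\lambda_n,\Lambda_0)\to0$ almost surely.
\item $\Pr\{T_n(\widetilde\lambda_n)\ge c^*_\alpha(\widetilde\lambda_n)\}\to\alpha$ for any random $\widetilde\lambda_n\in\Lambda$ such that $\widetilde\lambda_n-\lambda_n\cvp0$ for some nonrandom $\lambda_n\in\Lambda$. In particular, this holds for $\widehat\lambda_n$ if $\Lambda_0$ is a singleton.
\end{enumerate}
\end{thm}

\subsection{Several Optimal Penalties}

Theorem~4 of CLSS asserts (i) and (ii) in probability, and the conclusion of (iii) for $\widehat\lambda_n$ with no restriction on $\Lambda_0$. The last step of their proof passes from weak convergence of $T_n-c_\alpha^*$ to its value at an arbitrary random penalty. When optimal penalties tie, however, sampling noise decides among them, and that noise can depend on $T_n$.

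\begin{prop}\label{prop:false}
For each $\alpha\in(0,1)$ there are a linear model with bounded i.i.d.\ data and finite sets $\Gamma$, $\Lambda$ and $\mathcal{B}$, satisfying both our assumptions and Assumptions~1 and~2 of CLSS, such that $\Lambda_0$ has two elements and, for every choice of maximizer $\widehat\lambda_n$,
\[
\liminf_{n\to\infty}\Pr\{T_n(\widehat\lambda_n)\ge c^*_\alpha(\widehat\lambda_n)\}>\alpha .
\]
\end{prop}

A small change in the procedure gives exact size for every $\Lambda_0$. Calibrate on the first $m_n$ observations, and compute the statistic and critical value from all $n$.

\begin{prop}\label{prop:repair}
Let Assumptions~\ref{as:main} and~\ref{as:cal} hold, $m_n\to\infty$ and $m_n/n\to0$. Then $\operatorname{dist}(\widehat\lambda_{m_n},\Lambda_0)\to0$ almost surely, and $\Pr\{T_n(\widehat\lambda_{m_n})\ge c^*_\alpha(\widehat\lambda_{m_n})\}\to\alpha$.
\end{prop}

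\section{Conclusions}\label{sec:concl}

With bounded instruments and stationary ergodic martingale difference errors, the validity of the penalized Bierens test comes from two properties of the exponential function: its series converges fast, and it is positive. Selecting the penalty from the full sample preserves asymptotic size if the optimum is unique, but need not otherwise. Like those of CLSS, our results concern a fixed distribution and a fixed number of instruments.

\section{Proofs}\label{sec:proofs}

Besides the portmanteau, continuous mapping, Slutsky and Cram\'er--Wold theorems, the proofs of Theorems~\ref{thm:null}--\ref{thm:cal} use the following facts.
\begin{enumerate}[(a)]
\item Averages of an integrable stationary ergodic sequence converge almost surely to its mean. A stationary ergodic sequence remains so when paired with an independent i.i.d.\ sequence \citep[Chapter~2]{Petersen}.
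\item If $D_i$ is a real stationary ergodic martingale difference sequence with $\E[D_i^2]<\infty$, then $n^{-1/2}\sum_{i\le n}D_i\cvw N(0,\E[D_i^2])$ \citep{Bill61}.
\end{enumerate}

For $k\in\{0,1,\dots\}^p$, write $|k|=\sum_jk_j$, $k!=\prod_jk_j!$ and $\gamma^k=\prod_j\gamma_j^{k_j}$. To an array $x=(x_k)$ attach the series
\[
S[x](\gamma):=\sum_k x_k\,\frac{\gamma^k}{k!}.
\]
The array $x_k=\Pn[VW^k]$ gives $S[x](\gamma)=\Pn[V\exp(W'\gamma)]$, whatever the $V_i$ are.

\begin{lem}\label{lem:series}
Let the finite-dimensional distributions of the random arrays $\xi_n$ converge to those of $\xi$, and let $\E|\xi_{nk}|\le Cb^{|k|}$ for all $n$ and $k$. Then the series $S[\xi_n]$ and $S[\xi]$ converge uniformly on $\Gamma$ almost surely, and $S[\xi_n]\cvw S[\xi]$ in $C(\Gamma)$.
\end{lem}

\begin{proof}
By Fatou's lemma, $\xi$ obeys the same moment bound. So for $x=\xi_n$ or $x=\xi$,
\[
\E\sum_{|k|>m}\frac{|x_k|\,a^{|k|}}{k!}\le C\sum_{|k|>m}\frac{(ab)^{|k|}}{k!}=C\sum_{j>m}\frac{(pab)^j}{j!}=:\varepsilon_m\to0 .
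\]
Hence $S[x]$ converges uniformly almost surely, and its partial sum $S_m[x]$ over $|k|\le m$ satisfies $\E\|S[x]-S_m[x]\|_\infty\le\varepsilon_m$. Since $S_m$ is a continuous function of finitely many coordinates, $S_m[\xi_n]\cvw S_m[\xi]$. For every bounded $1$-Lipschitz $\varphi$ on $C(\Gamma)$, it follows that
\[
\limsup_{n}\big|\E\varphi(S[\xi_n])-\E\varphi(S[\xi])\big|\le2\varepsilon_m .
\]
Let $m\to\infty$.
\end{proof}

For nonrandom arrays, the conclusion is uniform convergence. Thus, if $\{V_i,W_i\}$ is stationary and ergodic with $\E|V_i|<\infty$, then almost surely
\begin{equation}\label{eq:ulln}
\Pn[V\exp(W'\gamma)]\to\E[V\exp(W'\gamma)]\quad\text{uniformly on compact sets}.
\end{equation}
Indeed, fix a path on which the countably many averages $\Pn|V|$ and $\Pn[VW^k]$ converge to their means, and apply the lemma with $C=\sup_n\Pn|V|$.

\begin{proof}[Proof of Theorem~\ref{thm:null}]
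We have $\sqrt n\,M_n=S[\xi_n]$ with $\xi_{nk}=\sqrt n\,\Pn[UW^k]$. Martingale differences are orthogonal, so $\E[\xi_{nk}^2]=\E[U^2W^{2k}]\le\E[U^2]\,b^{2|k|}$. By (b) and the Cram\'er--Wold device, the finite-dimensional distributions of $\xi_n$ converge to those of a centered Gaussian array $\xi$ with $\E[\xi_k\xi_l]=\E[U^2W^{k+l}]$. Lemma~\ref{lem:series} gives $\sqrt n\,M_n\cvw S[\xi]$. This series converges absolutely in $L^2$ for each $\gamma$, so it is a centered Gaussian process with covariance
\[
\sum_{k,l}\E[U^2W^{k+l}]\,\frac{\gamma_1^k\,\gamma_2^l}{k!\,l!}=K(\gamma_1,\gamma_2).
\]
We take $\mathcal{M}:=S[\xi]$. By \eqref{eq:ulln} with $V=U^2$, $s_n\to s$ uniformly almost surely, and $\min_\Gamma s>0$. Therefore $\sqrt n\,M_n/s_n\cvw\mathcal{M}/s$. By \eqref{eq:lip}, the map $f\mapsto(\Phi_\lambda(f))_{\lambda\in\Lambda}$ is continuous from $C(\Gamma)$ to $C(\Lambda)$, so $T_n\cvw T$.
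\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Put $V_i=g(X_i,\bar\theta)$. By (a), \eqref{eq:ulln} applies to $\{\eta_i^2V_i^2,W_i\}$, and Fubini's theorem gives the assertion on $s_{n,*}$ for almost every data sequence. Fix such a sequence for which also $\Pn[V^2W^k]\to\E[V^2W^k]$ for all $k$. Under $\Pr^*$, the array $\xi_{nk}=\sqrt n\,\Pn[\eta VW^k]$ is exactly centered Gaussian, with covariances $\Pn[V^2W^{k+l}]$. These converge, hence so do the finite-dimensional distributions. Also $\E^*[\xi_{nk}^2]\le b^{2|k|}\sup_n\Pn[V^2]$. Lemma~\ref{lem:series} therefore applies to $\sqrt n\,M_{n,*}(\bar\theta,\cdot)=S[\xi_n]$. The identification of the limit and the passage to $T_{n,*}$ are those of the preceding proof, with $V$ in place of $U$.
\end{proof}

\begin{lem}\label{lem:law}
Under Assumption~\ref{as:main}, for any $\lambda\ge0$ and $\kappa\in C(\Gamma)$, the distribution function $F$ of $\Phi_\lambda(\mathcal{M}/s+\kappa)$ is continuous, and it is strictly increasing where it is positive.
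\end{lem}

\begin{proof}
Let $\xi_0\sim N(0,\E[U^2])$ be the constant coefficient of $\mathcal{M}=S[\xi]$. Gaussian regression on $\xi_0$ gives $\mathcal{M}/s+\kappa=\rho\,\xi_0+h$, where the process $h$ is independent of $\xi_0$ and
\[
\rho(\gamma)=\frac{\E[U^2\exp(W'\gamma)]}{\E[U^2]\,s(\gamma)},\qquad\min_\Gamma\rho>0 .
\]
Given $h$, the statistic equals $f(\xi_0)$, where
\[
f=\max\{f_+,f_-\},\qquad f_\pm(t)=\max_{\gamma\in\Gamma}\big[\pm\{\rho(\gamma)t+h(\gamma)\}-\lambda\|\gamma\|_1\big].
\]
Since $f_+$ is strictly increasing and $f_-$ strictly decreasing, $f$ takes each value at most twice. So $F$ has no atoms. Now let $F(x)>0$ and $y>x$. With positive probability, $h$ is such that $f$ takes a value at most $x$. As $f$ is continuous and unbounded above, $\{t:x<f(t)<y\}$ is then a nonempty open set, which contains $\xi_0$ with positive probability. Thus $F(y)>F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
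For the statements that do not involve $\widehat\lambda_n$, read $G_i=0$ and $\mathcal{B}=\{0\}$ below. Fix a data sequence for which Theorem~\ref{thm:boot} holds at $\theta_0$, \eqref{eq:ulln} holds for each coordinate of $G$, and $\Pn\|G\|$ converges. The last property forces $\max_{i\le n}\|G_i\|/n\to0$. Let $(\lambda_n,B_n)\to(\lambda,B)$ in $\Lambda\times\mathbb{R}^d$. The shift by $B_n$ adds $\Pn[GB_n\exp(W'\gamma)]$ to $\sqrt n\,M_{n,*}(\gamma)$, and this converges uniformly to $s\kappa_B$. For the denominator, the triangle inequality gives
\[
\|s_{n,*,B_n}-s_{n,*}\|_\infty^2\le e^{2pab}\,\|B_n\|^2\,\frac{\max_{i\le n}\|G_i\|}{n}\,\Pn\|G\|\to0 .
\]
By Theorem~\ref{thm:boot} and \eqref{eq:lip}, therefore,
\begin{equation}\label{eq:shift}
T_{n,*,B_n}(\lambda_n)\cvw\Phi_\lambda(\mathcal{M}/s+\kappa_B)\quad\text{under }{\Pr}^* .
\end{equation}

By Lemma~\ref{lem:law}, the distribution function of $T(\lambda)$ is continuous and equals $1-\alpha$ only at $c_\alpha(\lambda)$. So \eqref{eq:shift} with $B_n=0$ gives $c^*_\alpha(\lambda_n)\to c_\alpha(\lambda)$. Since the limit in \eqref{eq:shift} has no atoms, it follows that $\mathcal{R}_n(\lambda_n,B_n)\to\mathcal{R}(\lambda,B)$. On a compact set, convergence along every convergent sequence of arguments is uniform convergence to a continuous limit.\footnote{Suppose $u_n(x_n)\to u(x)$ whenever $x_n\to x$. The same holds along subsequences, by filling the gaps with $x$. Given $x_j\to x$, choose increasing $n_j$ with $|u_{n_j}(x_j)-u(x_j)|<1/j$; this shows $u(x_j)\to u(x)$. If the convergence were not uniform, compactness would give $x_j\to x$ and $n_j\uparrow\infty$ with $|u_{n_j}(x_j)-u(x_j)|\ge\varepsilon$, although both terms tend to $u(x)$.} This proves (i) and the continuity of $c_\alpha$. It also shows that $r$ is continuous and $\|r_n-r\|_\infty\to0$. As $r(\widehat\lambda_n)\ge\max_\Lambda r-2\|r_n-r\|_\infty$, every limit point of $\widehat\lambda_n$ lies in $\Lambda_0$, which is (ii).

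For (iii), it suffices to consider a subsequence along which $\lambda_n\to\lambda$. By \eqref{eq:lip}, (i), the continuity of $c_\alpha$ and Theorem~\ref{thm:null},
\[
T_n(\widetilde\lambda_n)-c^*_\alpha(\widetilde\lambda_n)=T_n(\lambda)-c_\alpha(\lambda)+o_p(1)\cvw T(\lambda)-c_\alpha(\lambda).
\]
The limit has no atoms and is nonnegative with probability $\alpha$.
\end{proof}

This completes the proof of the main result. The rest of the paper concerns ties.

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
The first assertion follows from Theorem~\ref{thm:cal}(ii). For the second we use \citet[Theorem~2.3]{McLeish}: if a martingale difference array satisfies $\E\max_iD_{ni}^2\to0$ and $\sum_iD_{ni}^2\cvp v\in(0,\infty)$, then $\sum_iD_{ni}\cvw N(0,v)$.

For a polynomial $f$, put $D_i=U_if(W_i)$ and $D_{ni}=D_i/\sqrt n$ for $m_n<i\le n$. We may assume $v:=\E[D_i^2]>0$, since otherwise the $D_i$ vanish. The first condition holds because $\E\max_iD_{ni}^2\le\varepsilon+\E[D_1^2\,1\{D_1^2>\varepsilon n\}]$ for every $\varepsilon>0$, and the second holds by (a). Let $E_n\in\mathcal{F}_{m_n}$ have probabilities bounded away from zero. Conditioning on $E_n$ preserves the martingale difference property for $i>m_n$, and multiplies the expectation of a nonnegative variable by at most $1/\Pr(E_n)$. So both conditions persist under $\Pr(\cdot\mid E_n)$, as does the moment bound in Lemma~\ref{lem:series}. The omitted sum $n^{-1/2}\sum_{i\le m_n}D_i$ has mean square $O(m_n/n)$. The proof of Theorem~\ref{thm:null} thus gives $T_n\cvw T$ under $\Pr(\cdot\mid E_n)$.

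Since $\Lambda$ is compact, it suffices to consider a subsequence along which $\widehat\lambda_{m_n}\cvw L$. Take $E_n=\{\widehat\lambda_{m_n}\le x\}$, for each $x$ with $\Pr\{L=x\}=0<\Pr\{L\le x\}$. This shows that $(\widehat\lambda_{m_n},T_n)\cvw(L,T)$ with $L$ independent of $T$. By Theorem~\ref{thm:cal}(i) and the continuous mapping theorem, $T_n(\widehat\lambda_{m_n})-c^*_\alpha(\widehat\lambda_{m_n})\cvw T(L)-c_\alpha(L)$. Given $L$, this limit has no atoms and is nonnegative with probability $\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aldous and Eagleson(1978)]{AE}
Aldous, D.~J., and G.~K. Eagleson (1978): ``On mixing and stability of limit theorems,'' \emph{Annals of Probability}, 6, 325--331.

\bibitem[Bierens(1990)]{Bierens}
Bierens, H.~J. (1990): ``A consistent conditional moment test of functional form,'' \emph{Econometrica}, 58, 1443--1458.

\bibitem[Bierens and Ploberger(1997)]{BP}
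Bierens, H.~J., and W. Ploberger (1997): ``Asymptotic theory of integrated conditional moment tests,'' \emph{Econometrica}, 65, 1129--1151.

\bibitem[Billingsley(1961)]{Bill61}
Billingsley, P. (1961): ``The Lindeberg--L\'evy theorem for martingales,'' \emph{Proceedings of the American Mathematical Society}, 12, 788--792.

\bibitem[Billingsley(1999)]{Bill99}
Billingsley, P. (1999): \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

\bibitem[Chen, Lee, Seo, and Song(2025)]{CLSS}
Chen, X., S. Lee, M.~H. Seo, and M. Song (2025): ``Inference for parameters identified by conditional moment restrictions using a generalized Bierens maximum statistic,'' \emph{Review of Economics and Statistics}. Statements and numbering refer to the version of arXiv:2008.11140 with this title.

\bibitem[Davydov, Lifshits, and Smorodina(1998)]{DLS}
Davydov, Yu.~A., M.~A. Lifshits, and N.~V. Smorodina (1998): \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.

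\bibitem[Hansen(1996)]{Hansen}
Hansen, B.~E. (1996): ``Stochastic equicontinuity for unbounded dependent heterogeneous arrays,'' \emph{Econometric Theory}, 12, 347--359.

\bibitem[Li, Lu, and Song(2026)]{LLS}
Li, Y., H. Lu, and X. Song (2026): ``Kernel minimum distance estimation and testing with conditional moment restrictions: A unified framework,'' arXiv:2607.16605.

\bibitem[Lin and Song(2026)]{LinSong}
Lin, X., and X. Song (2026): ``Uniform inference for parameters identified by conditional quantile restrictions,'' arXiv:2609.23303.

\bibitem[McLeish(1974)]{McLeish}
McLeish, D.~L. (1974): ``Dependent central limit theorems and invariance principles,'' \emph{Annals of Probability}, 2, 620--628.

\bibitem[Muandet, Jitkrittum, and K\"ubler(2020)]{MJK}
Muandet, K., W. Jitkrittum, and J. K\"ubler (2020): ``Kernel conditional moment test via maximum moment restriction,'' \emph{Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence}.

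\bibitem[Petersen(1983)]{Petersen}
Petersen, K. (1983): \emph{Ergodic Theory}. Cambridge University Press.

\bibitem[Shirai(2012)]{Shirai}
Shirai, T. (2012): ``Limit theorems for random analytic functions and their zeros,'' \emph{RIMS K\^oky\^uroku Bessatsu}, B34, 335--359.

\bibitem[Tsirel'son(1975)]{Tsirelson}
Tsirel'son, V.~S. (1975): ``The density of the distribution of the maximum of a Gaussian process,'' \emph{Theory of Probability and Its Applications}, 20, 847--856.

\end{thebibliography}

\appendix

\section{Over-Rejection with Two Optimal Penalties}\label{sec:example}

We prove Proposition~\ref{prop:false} by constructing two tests with the same worst-case power, between which the calibration tends to choose the one more inclined to reject the observed sample.

\paragraph{The two tests}
Let $X_i=(U_i,W_i)$ be i.i.d., with $W_i$ uniform on $[0,1]$ and $U_i$ an independent symmetric sign. Take $\mathcal{F}_i=\sigma(U_l,\,l\le i;\ W_l,\,l\le i+1)$ and $\Gamma=\Lambda=\{0,1\}$. For $j=0,1$, let
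\[
e_j:=\frac{\exp(jW)}{(\E\exp(2jW))^{1/2}},\qquad e:=(e_0,e_1)',\qquad\Sigma:=\E[ee'].
\]
The matrix $\Sigma$ is positive definite with unit diagonal. We have $Z_n:=\sqrt n\,\Pn[Ue]\cvw Z\sim N(0,\Sigma)$ and $T_n(\lambda)=\max\{|Z_{n0}|,|Z_{n1}|-\lambda\}+o_p(1)$. Write $Z=(Z^0,Z^1)'$, and for $\kappa=(\kappa_0,\kappa_1)'$ put
\[
H_\lambda(x,\kappa):=\Pr\{|Z^j+\kappa_j|\le x+j\lambda\text{ for }j=0,1\}.
\]
The distribution function $H_\lambda(\cdot,0)$ of $T(\lambda)$ has a positive continuous derivative on $(0,\infty)$, and $c_\lambda:=c_\alpha(\lambda)>0$. So Assumption~2 of CLSS holds.

In the limit, test $\lambda$ accepts on the rectangle $A_\lambda=[-c_\lambda,c_\lambda]\times[-c_\lambda-\lambda,c_\lambda+\lambda]$. Both rectangles have probability $1-\alpha$, so neither contains the other:
\begin{equation}\label{eq:order}
c_1<c_0<c_1+1 .
\end{equation}
The power against a shift $\kappa$ is
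\[
\pi_\lambda(\kappa):=1-H_\lambda(c_\lambda,\kappa)=1-\E\big[1_{A_\lambda}(Z)\exp(\kappa'\Sigma^{-1}Z-\kappa'\Sigma^{-1}\kappa/2)\big].
\]
Let $u_0,u_1$ be the coordinate vectors. At $\kappa=t\Sigma u_j$, the exponent is $tZ^j-t^2/2$. By \eqref{eq:order}, $A_j$ extends further than $A_{1-j}$ in coordinate $j$, so $\pi_j(t\Sigma u_j)<\pi_{1-j}(t\Sigma u_j)$ for all large $t$. Since $A_j$ is bounded, differentiation gives
\[
\nabla\pi_j(t\Sigma u_j)=\{1-\pi_j(t\Sigma u_j)\}\{tu_j+O(1)\}\qquad(t\to\infty).
\]
Finally, $\pi_j(t\Sigma u_j)$ is continuous in $t$, is less than one, and tends to one. We can therefore fix large $t_0,t_1$ such that $\kappa^{(j)}:=t_j\Sigma u_j$ and $\nu_j:=\nabla\pi_j(\kappa^{(j)})$ satisfy, for a common number $\bar r$ and $j=0,1$,
\begin{equation}\label{eq:tie}
\pi_j(\kappa^{(j)})=\bar r<\pi_{1-j}(\kappa^{(j)}),\qquad\min_{W\in[0,1]}\nu_j'e>0 .
\end{equation}

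\paragraph{The model}
Let $h_j:=e_j/(\nu_j'e)$. Let $\psi_0,\psi_1$ be bounded orthonormal functions of $W$ that are orthogonal to $e_0$ and $e_1$. For a constant $\tau>0$, to be chosen last, set
\[
g(X,\theta):=U+G\theta,\qquad G:=(e_0,\ e_1,\ \psi_0+\tau Uh_0,\ \psi_1+\tau Uh_1),\qquad\theta_0=0 .
\]
Let $\Theta\subset\mathbb{R}^4$ be a closed ball about $0$ on which $|G\theta|\le1/2$. Then $1/2\le|g|\le3/2$, and \eqref{eq:model} holds because the coordinates of $\E[G\mid W]$ are linearly independent. So Assumption~1 of CLSS holds. Let $\mathcal{B}$ consist of the four vectors $B_{0\pm}=(t_0,0,\pm1,0)'$ and $B_{1\pm}=(0,t_1,0,\pm1)'$, so that
\[
GB_{j\pm}=t_je_j\pm\psi_j\pm\tau Uh_j .
\]
The limit shift is $\E[(GB_{j\pm})e]=\kappa^{(j)}$. By \eqref{eq:tie}, $r(0)=r(1)=\bar r$, and $\Lambda_0=\{0,1\}$.

\paragraph{The bootstrap power}
Put $\kappa_n(B):=\Pn[(GB)e]$. Call a remainder \emph{controlled} if its absolute value is at most $J_n+o_p(1)$, where the tight sequence $J_n$ does not depend on $\tau$; the $o_p(1)$ term may depend on $\tau$. We claim that for $\lambda\in\Lambda$ and $B\in\mathcal{B}$,
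\begin{equation}\label{eq:approx}
\sqrt n\,\{\mathcal{R}_n(\lambda,B)-\pi_\lambda(\kappa_n(B))\}\quad\text{is controlled.}
\end{equation}

Let $\Sigma_n:=\Pn[ee']$ and $\delta_n:=n^{-1/2}+\|\Sigma_n-\Sigma\|=O_p(n^{-1/2})$. Condition on data for which $\Sigma_n-\Sigma/2$ is positive definite; this event has probability tending to one. Constants $C$ below do not depend on $\tau$, while constants $C_\tau$ may. The variables $\omega_i:=\eta_iU_i$ are i.i.d.\ $N(0,1)$, and $Y:=\sqrt n\,\Pn[\omega e]\sim N(0,\Sigma_n)$. For $B\in\mathcal{B}\cup\{0\}$, the event $\{T_{n,*,B}(\lambda)\le x\}$ is
\[
\big\{|Y_j+\kappa_{nj}(B)|\le(x+j\lambda)\sqrt{D_j}\text{ for }j=0,1\big\},\qquad D_j:=\Pn[(\omega+GB/\sqrt n)^2e_j^2].
\]
Let $\omega^\perp$ be the vector of least squares residuals of $\omega$ on $e$. It is independent of $Y$, and its covariance matrix is a projection. Moreover,
\[
\omega_i+G_iB/\sqrt n=\omega_i^\perp+v_i/\sqrt n,\qquad v_i:=G_iB+e(W_i)'\Sigma_n^{-1}Y,
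\]
where $v$ is independent of $\omega^\perp$ and $\E^*[v_i^4]\le C_\tau$. With $D_j^\perp:=\Pn[(\omega^\perp)^2e_j^2]$, we get
\[
D_j-D_j^\perp=2n^{-1/2}\,\Pn[\omega^\perp ve_j^2]+n^{-1}\,\Pn[v^2e_j^2],\qquad
\E^*(D_j-D_j^\perp)^2\le C_\tau n^{-2}.
\]
At $B=0$ the constant is free of $\tau$, and $D_j=\Pn[\omega^2e_j^2]$ has mean $\Pn[e_j^2]$ and variance at most $C/n$. As $D_j^\perp$ does not involve $B$, this gives $\E^*|D_j^\perp-1|\le C\delta_n$.

By Chebyshev's inequality, outside an event of probability at most $C_\tau n^{-2/3}$,
\[
|\sqrt{D_j}-1|\le|D_j-1|\le|D_j^\perp-1|+n^{-2/3},\qquad j=0,1 .
\]
The right side is independent of $Y$, whose coordinates have densities bounded by $C$. For $0\le x\le c_0+1$, replacing $\sqrt{D_j}$ by $1$ therefore changes the probability of $\{T_{n,*,B}(\lambda)\le x\}$ by at most $C\delta_n+C_\tau n^{-2/3}$. The total variation distance between $N(0,\Sigma_n)$ and $N(0,\Sigma)$ is at most $C\delta_n$. Hence
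\[
\sup_{0\le x\le c_0+1}\big|{\Pr}^*\{T_{n,*,B}(\lambda)\le x\}-H_\lambda(x,\kappa_n(B))\big|\le C\delta_n+C_\tau n^{-2/3}.
\]
Taking $B=0$ and using the positive derivative of $H_\lambda(\cdot,0)$ gives $c^*_\alpha(\lambda)-c_\lambda=O_p(n^{-1/2})$, and $c^*_\alpha(\lambda)$ does not involve $\tau$. Since $H_\lambda$ is Lipschitz in $x$ uniformly in $\kappa$, \eqref{eq:approx} follows.

\paragraph{The selected penalty}
By \eqref{eq:tie} and \eqref{eq:approx}, with probability tending to one the minimum defining $r_n(j)$ is attained at $B_{j+}$ or $B_{j-}$. The identity $h_j\,\nu_j'e=e_j$ gives
\[
\sqrt n\,\nu_j'\{\kappa_n(B_{j\pm})-\kappa^{(j)}\}=\pm\tau Z_{nj}+\sqrt n\,(\Pn-\E)[(t_je_j\pm\psi_j)\,\nu_j'e],
\]
and the last term is tight and free of $\tau$. Expand $\pi_j$ to first order at $\kappa^{(j)}$, use \eqref{eq:approx}, and minimize over the sign. The result is
\[
\sqrt n\,\{r_n(j)-\bar r\}=-\tau|Z_{nj}|+\text{a controlled remainder},\qquad j=0,1 .
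\]
Because $|Z^0|\ne|Z^1|$ almost surely, it follows that $\ell_n:=1\{|Z_{n0}|>|Z_{n1}|\}$ is the unique maximizer of $r_n$ with probability at least $1-\epsilon(\tau)-o(1)$, where $\epsilon(\tau)\to0$ as $\tau\to\infty$.

In the limit, the test with penalty $\ell_n$ compares $\max\{|Z^0|,|Z^1|\}$ with $c_1$ if $|Z^0|>|Z^1|$, and with $c_0$ otherwise. Always using $c_0$ would give rejection probability $\alpha$. So the rejection probability of this test tends to $\alpha+\Delta$, where
\[
\Delta:=\Pr\{|Z^1|<|Z^0|,\ c_1\le|Z^0|<c_0\}>0
\]
by \eqref{eq:order}, and $\Delta$ does not depend on $\tau$. Choose $\tau$ with $\epsilon(\tau)<\Delta$. Then every maximizer $\widehat\lambda_n$ satisfies
\[
\liminf_{n\to\infty}\Pr\{T_n(\widehat\lambda_n)\ge c^*_\alpha(\widehat\lambda_n)\}\ge\alpha+\Delta-\epsilon(\tau)>\alpha ,
\]
which proves Proposition~\ref{prop:false}. \qed

\end{document}
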